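# When to Stop Thinking: A Sharp Bound for Brownian Cognition in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the value of rational cognition with any number of goods and any pattern of correlation. Beliefs follow a Brownian martingale, cognitive operations are chosen adaptively from a fixed menu, and all operations lose productivity at a common deterministic rate. We prove that no policy yields more expected consumption utility than the best policy with a fixed deadline of the same mean length, once the latter's news is multiplied by a universal fat-tailed factor. The bound is sharp. When the goods start out tied, the best deadline earns at least $2/\pi$ of the rational surplus. When one operation is at least as informative as every other, stopped beliefs are dominated in convex order by a Student distribution with two degrees of freedom, and the main two-good bounds of Gabaix and Laibson hold with the same constants in every dimension. Without such an operation, a myopic choice of what to think about can lose a factor logarithmic in the number of goods.

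JEL classification: C61, D81, D83.

Keywords: directed cognition, myopia, optimal stopping, convex order, bounded rationality.

# 1 Introduction

A person who thinks about a choice must also decide when she has thought enough. A graduate with a dozen job offers could compare them for weeks. Each new consideration, such as the prospects of an industry, moves her estimates of several offers at once. Her optimal stopping rule solves a free boundary problem in a dozen dimensions, which neither she nor an economist can expect to solve.

Gabaix and Laibson (2005) propose a tractable substitute, called directed cognition. The agent evaluates each cognitive operation as if it were her last, and she stops when none is worth its cost. The model fits laboratory data well (see also Gabaix *et al.* 2006). Its normative support comes from two results about a choice between two options. Their Proposition 3 places the rational value between two myopic values, one computed with Gaussian news and one with fat-tailed news. Their Proposition 4 shows that, at a tie, directed cognition does as well as a rational agent whose news is scaled by $\sqrt{2/\pi}$.

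The model was built for large problems, however, and their footnote 11 leaves upper bounds for three or more options open. One might expect the gap to grow with the dimension, since a larger problem offers more ways to make stopping depend on what has been learned.

This paper shows that the worst case occurs already with two goods. We study Brownian beliefs, any convex Lipschitz payoff, and any compact menu of cognitive operations whose productivity is constant or declines on a common clock. The main result, Proposition 1, compares an arbitrary policy with a fixed deadline. Its simplest case concerns a Brownian motion $B$ in $\mathbb{R}^d$. For every integrable stopping time $\tau$ and every convex $f$,

$$E f(B_\tau)\le E f\big(\sqrt{E\tau}\;u\big), \tag{1}$$

where $u$ has density proportional to $(1+|u|^2)^{-(d+2)/2}$.

The result has three implications. *First*, at a tie the best deadline earns at least $2/\pi$ of the rational surplus, for every menu. *Second*, suppose that one operation is at least as informative as every other, as when all goods are studied together. Then the two comparisons of Gabaix and Laibson hold in every dimension, and the rational stopping region lies between two regions that can be computed without dynamic programming. *Third*, with constant variance, the loss from a deadline is bounded at every state by a universal fraction of the surplus at a tie. We also give a version with weaker constants for Bayesian learning from a fixed Gaussian signal. Finally, an example shows that myopia about the *direction* of thought can be much more costly.

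Our analysis draws on several literatures. Optimal Gaussian learning has been characterized under special structure by Ke, Shen, and Villas-Boas (2016), Fudenberg, Strack, and Strzalecki (2018), and Liang, Mu, and Syrgkanis (2022). The closest model is that of Ke *et al.* (2020), who study the stopping boundary when independent goods are examined in parallel. Rules similar to directed cognition appear in operations research and artificial intelligence (Frazier, Powell, and Dayanik 2008, Hay *et al.* 2012). Constant-factor guarantees for costly inspection, such as those of Beyhaghi and Kleinberg (2019) and Chawla *et al.* (2024), assume independent alternatives. We do not.

Our analysis is also related to comparison inequalities in probability. In one dimension, (1) follows from the mean-variance bound of Scarf (1958). Klass (1988) compares randomly stopped sums in Banach spaces with independently stopped sums, up to universal constants. Inequalities of that type give some dimension-free constant at a tie when there is a single operation. Van Handel (2025) shows that subgaussian vectors are dominated in convex order by a universal multiple of a Gaussian, and Davis and Power (2026) find the best multiple in one dimension. To our knowledge, the exact multivariate comparison (1) and its extension to controlled beliefs are new.

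Section 2 sets out the models. Section 3 states the main bound and its consequences. Section 4 examines the role of two assumptions, and section 5 concludes.

# 2 Models of decision making

## 2.1 A general setting

The agent's current estimates form a vector $x\in\mathbb{R}^d$. If she stops, she receives expected consumption utility $f(x)$, where $f$ is convex and Lipschitz. The leading example is $f(x)=\max_i x_i$. Goods with many attributes correspond to $f(x)=\max_j(v_j\cdot x+b_j)$.

A cognitive operation is a $d\times d$ matrix $\Gamma$. The menu $\mathcal A$ is a nonempty compact set of operations. Beliefs follow

$$dX_t=\sigma(t)\,\Gamma_t\,dB_t,\qquad X_0=x, \tag{2}$$

where $B$ is a standard Brownian motion with augmented natural filtration $(\mathcal F_t)$. The productivity of thought, $\sigma:[0,\infty)\to[0,\infty)$, is deterministic and weakly decreasing. Hence cumulative variance,

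$$a(t)=\int_0^t\sigma^2(s)\,ds,$$

is concave. We call $\sigma\equiv1$ the constant variance case.

A *policy* is a progressively measurable process $\Gamma_t\in\mathcal A$ together with a stopping time $\tau$ of finite mean. Thinking costs $q>0$ per unit of time. For instance, the menu $\{e_ie_i^\top\}_{i\le d}$ describes thinking about one good at a time. Other menus let one thought bear on many goods.

We call $\Gamma^*\in\mathcal A$ *dominant* if $\Gamma^*\Gamma^{*\top}-\Gamma\Gamma^\top$ is positive semidefinite for all $\Gamma\in\mathcal A$. A dominant operation exists when $d=1$, which covers the two-good problem. It also exists when the menu has a single element, whatever the correlations. We assume one only where we say so.

## 2.2 Rational cognition and deadlines

The rational value is

$$V(x)=\sup_{\text{policies}}E\,[f(X_\tau)-q\tau].$$

To isolate the stopping decision, consider an agent who fixes a deadline in advance and directs her thought optimally until then. For $r\ge0$ let

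$$g(x,r)=\sup_{(\Gamma_s)}E f\Big(x+r\int_0^1\Gamma_s\,dB_s\Big). \tag{3}$$

By a deterministic change of time, her best expected consumption utility under deadline $h$ is $g(x,\sqrt{a(h)})$. The value of the best deadline is

$$D(x)=\sup_{h\ge0}\;g\big(x,\sqrt{a(h)}\big)-qh.$$

Let $G$ be a standard Gaussian vector. If $\Gamma^*$ is dominant, it is optimal to use it throughout (see Appendix A), so

$$g(x,r)=Ef(x+r\Gamma^*G). \tag{4}$$

## 2.3 Directed cognition

At date $t$ and state $x$, a directed cognition agent picks $\Gamma\in\mathcal A$ and $h\ge0$ to maximize

$$Ef\big(x+\sqrt{a(t+h)-a(t)}\;\Gamma G\big)-f(x)-qh. \tag{5}$$

If the maximum is zero, she stops. Otherwise she runs the operation for duration $h$ and repeats the calculation. Ties are broken measurably, and if her planning dates accumulate she stops at their limit. We write $V^1(x)$ for her true expected payoff. Her subjective value at date zero is

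$$S^1(x)=\sup_{\Gamma\in\mathcal A,\;h\ge0}Ef\big(x+\sqrt{a(h)}\,\Gamma G\big)-qh.$$

With a dominant operation, $S^1=D$. Gabaix and Laibson also consider an agent who replans continuously. The only properties of $V^1$ used in section 3 are $S^1\le V^1\le V$.

We also need fat-tailed news. Let $R>0$ be independent of $G$, with

$$P(R\le r)=e^{-1/(2r^2)},\qquad ER=\sqrt{\pi/2},$$

and set $u=RG$. This is the vector in (1). Up to scale, it has the multivariate Student distribution with two degrees of freedom. Each coordinate has density $[2(1+y^2)^{3/2}]^{-1}$, the density in the two-good bound of Gabaix and Laibson. Define

$$\bar D(x)=\sup_{h\ge0}\;Eg\big(x,\sqrt{a(h)}\,R\big)-qh.$$

With a dominant operation, $\bar D$ is the subjective value of a myopic agent who expects Student news:

$$\bar D(x)=S^2(x):=\sup_{h\ge0}Ef\big(x+\sqrt{a(h)}\,\Gamma^*u\big)-qh.$$

# 3 Comparing deadlines and directed cognition to rational cognition

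## 3.1 The main bound

**Proposition 1** *In the setting of section 2.1, every policy satisfies*

$$Ef(X_\tau)\le Eg\big(x,\sqrt{a(E\tau)}\,R\big). \tag{6}$$

*If $\Gamma^*$ is dominant, then*

$$Ef(X_\tau)\le Ef\big(x+\sqrt{a(E\tau)}\;\Gamma^*u\big). \tag{7}$$

*The bound is sharp in every dimension. Suppose that $\sigma\equiv1$, $\mathcal A=\{I\}$, and $f(x)=(\theta\cdot x)^+$ for a unit vector $\theta$. Then for every $x$ and $h\ge 0$, some stopping time with mean $h$ attains equality.*

The proof is in Appendix A.

Every convex function on $\mathbb R^d$ is an increasing limit of Lipschitz convex functions, so (7) is a comparison in convex order. By the equality cases, any vector that could replace $u$ in (1) must dominate $u$ in convex order along every direction.

In one dimension, (7) uses only the variance of $X_\tau$. In higher dimensions the covariance matrix is not enough. A vector uniform on $\{\pm\sqrt d\,e_i\}$ has identity covariance, and its largest absolute coordinate is $\sqrt d$. The corresponding expectation for $u$ is of order $\sqrt{\log d}$.

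Our proof relies instead on the joint convexity of $g$ in the state $x$ and the scale $r$. The marginal value of more thought bounds the trace of the Hessian of $g$ along any operation. By convexity, that trace bounds the curvature in every single direction. A revision in the expected stopping time is a scalar, so at each instant it can covary with beliefs in only one direction. This is why the dimension drops out.

## 3.2 Value functions and stopping rules

**Proposition 2** *At every state, $D\le V\le\bar D$ and $S^1\le V^1\le V$. With a dominant operation,*

$$S^1(x)\le V^1(x)\le V(x)\le S^2(x). \tag{8}$$

Inequality (8) is the central chain of Proposition 3 in Gabaix and Laibson (2005), now for any number of correlated goods. Its two ends require only an expectation and a maximization over one number.

The chain applies at each date, since $\sigma(t+\cdot)$ is again weakly decreasing. With a dominant operation, two myopic agents therefore bracket rational behavior. If the agent who expects Gaussian news wants to continue, so does the rational agent. If the agent who expects Student news wants to stop, then stopping is optimal.

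With constant variance there is a simple test, valid for every menu. Let $q^*(x)\in[0,\infty]$ be the lowest cost at which it is optimal to stop at once.

**Proposition 3** *With constant variance,*

$$\sup_{r>0}\frac{g(x,r)-f(x)}{r^2}\;\le\;q^*(x)\;\le\;\int_0^\infty\frac{g(x,r)-f(x)}{r^3}\,dr. \tag{9}$$

As an illustration, let $f(x)=\max_ix_i$ and let $\Gamma^*$ be dominant. Suppose that good 1 leads every other good by $\Delta>0$. Put $\xi=\Gamma^*G$ and $\mu=\max_j\xi_j-\xi_1$. Then $g(x,r)-f(x)=E(r\mu-\Delta)^+$. Integrating on the right of (9) and using Jensen's inequality on the left, we find that the rational agent

$$\text{stops if }\ \Delta\ge\frac{E\mu^2}{2q},\qquad\text{and continues if }\ \Delta<\frac{(E\mu)^2}{4q}.$$

With two goods the first cutoff is the exact rational threshold. With $N$ independent goods of unit variance, the case studied by Ke *et al.* (2020), the two cutoffs are asymptotic to $(\log N)/q$ and $(\log N)/(2q)$.

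## 3.3 The size of the loss

Suppose that $f$ is positively homogeneous, as is $\max_ix_i$. The state $x=0$ is then a tie, and $V(0)$ is the surplus from thinking. We display the dependence on $\sigma$ or $q$ where it matters.

**Proposition 4** *If $f$ is positively homogeneous, then*

$$V\big(0;\sqrt{2/\pi}\,\sigma\big)\le D(0;\sigma)\le V(0;\sigma)\le\frac\pi2\,D(0;\sigma). \tag{10}$$

*Neither constant can be improved. With a dominant operation, the same inequalities hold with $V^1$ in place of $D$.*

The last statement extends Proposition 4 of Gabaix and Laibson (2005) to every dimension. The sharpness claim concerns $D$, since replanning can make $V^1$ strictly larger.

The same calculation gives an inequality for every norm on $\mathbb R^d$, with the best constant that is uniform over norms:

$$E\|B_\tau\|\le\sqrt{\pi/2}\;\sqrt{E\tau}\;E\|B_1\|.$$

Away from a tie no ratio bound is possible, because a myopic agent may stop where a rational agent still earns a small surplus. The next result bounds the loss at all states. Let $H(r)=r^2$ for $r\le1$ and $H(r)=2r-1$ for $r\ge1$, and define

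$$\varepsilon(\kappa)=\sup_{z\ge0}\;EH(\sqrt z\,R)-\kappa z.$$

**Proposition 5** *Suppose that variance is constant and $f$ is positively homogeneous. For every state $x$ and every $\kappa\ge1$,*

$$V(x;\kappa q)\le D(x;q)+\varepsilon(\kappa)\,D(0;q). \tag{11}$$

*For $\kappa>1$ we have $\varepsilon(\kappa)\le-\log(1-e^{2-2\kappa})$. With a dominant operation, $D(x;q)$ may be replaced by $V^1(x;q)$.*

Numerically, $\varepsilon(1)\approx0.62$. The explicit bound gives $\varepsilon(3)<0.02$. Thus a rational agent who pays three times as much for thought never beats the best deadline by more than 2% of the deadline's surplus at a tie.

Propositions 2–5 are proved in Appendix A.

# 4 The role of the assumptions

## 4.1 Learning without a common clock

In (2), learning slows at the same rate in every direction. Bayesian learning need not behave this way. Suppose that the prior is Gaussian with covariance $\Sigma_0$, and a fixed Gaussian signal adds precision $\Lambda$ per unit of time. The posterior covariance is $\Sigma_t=(\Sigma_0^{-1}+t\Lambda)^{-1}$, and the posterior mean has covariance rate $C(t)=\Sigma_t\Lambda\Sigma_t$. This rate decreases in the semidefinite order, because $C'(t)=-2\Sigma_t\Lambda\Sigma_t\Lambda\Sigma_t$.

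**Proposition 6** *Replace (2) by $dX_t=C(t)^{1/2}dB_t$, where $C(t)$ is deterministic and weakly decreasing in the semidefinite order. Let $A(h)=\int_0^hC(t)\,dt$, and define $V$, $V^1$ and $S^1$ for this process. Every stopping time of finite mean satisfies*

$$Ef(X_\tau)\le Ef\big(x+\sqrt2\,A(E\tau)^{1/2}u\big).$$

*If $f$ is positively homogeneous, then $V(0)\le2S^1(0)\le2V^1(0)$.*

The bounds remain independent of the dimension. We do not know the best constants in this setting.

## 4.2 Choosing what to think about

Without a dominant operation, the deadline agent in (3) adapts the direction of her thought. She cannot be replaced by an agent who allocates her attention in advance.

**Proposition 7** *For every $n\ge1$ there is a constant variance problem with $2^n$ goods and an outside option in which*

$$V^1(0)=f(0)=\frac1q\qquad\text{and}\qquad V(0)\ge\frac n{4q}.$$

*In this problem, no deterministic allocation of time across operations is profitable, even if the resulting news is multiplied by $R$.*

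The example is a binary tree in which each discovery shows where to look next. Trees play a similar role in lower bounds for stochastic probing (Gupta, Nagarajan, and Singla 2017). Propositions 6 and 7 are proved in Appendix A.

# 5 Conclusion

In the Brownian model, the freedom to choose when to stop is worth no more than one fat-tailed rescaling of the news. The rescaling is the same for every decision problem, and it is already needed with two goods. The freedom to choose what to think about is different: its value can grow without bound as the problem grows.

The analysis has three limitations. First, without a dominant operation, computing $g$ remains a control problem, although one with no stopping boundary. Second, we do not obtain the deadline comparison when attention is directed and each good has its own diminishing returns. Third, beliefs move continuously. The example in section 3.1 shows that (7) fails for general jumps with the same covariance.

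# 6 Appendix A: Longer proofs

Gradients $\nabla$ and Hessians $\nabla^2$ are taken in $x$. The letter $c$ denotes a finite constant that may depend on the problem. For $z\ge0$ define

$$F(x,z)=Eg(x,\sqrt z\,R).$$

## 6.1 Preliminaries

By (3), $g$ is a supremum of functions $Ef(x+rY)$ with $EY=0$ and $E|Y|\le c$. Hence $g$ is jointly convex and Lipschitz in $(x,r)$, and $g(x,r)\ge g(x,0)=f(x)$. It follows that $g$ is nondecreasing in $r$, and that $F$ is nondecreasing in $z$.

For every $\Gamma\in\mathcal A$ and $\eta\ge0$,

$$g\big(x,\sqrt{r^2+\eta}\big)\ge Eg\big(x+\sqrt\eta\,\Gamma G,\;r\big). \tag{12}$$

To see this, note that by Brownian scaling $g(x,\sqrt s)$ is the value of the constant variance problem with deadline $s$. Use $\Gamma$ for duration $\eta$, and then a nearly optimal control for duration $r^2$. The latter can be chosen measurably from a countable grid of starting points, because payoffs are uniformly Lipschitz in the starting point.

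We next smooth $g$. For $\delta\in(0,1)$, let $k$ be a smooth probability density supported in $(1,1+\delta)$, and set

$$g^\delta(x,r)=\int Eg(x+\delta G,\lambda r)\,k(\lambda)\,d\lambda.$$

This function is smooth for $r>0$, jointly convex, and Lipschitz. It satisfies $g^\delta\ge f$ and $|g^\delta-g|\le c\delta(1+r)$. The derivatives $\nabla^2g^\delta$ and $\nabla g^\delta_r$ are bounded.

The function $g^\delta$ also satisfies (12). Indeed, for $\lambda\ge1$, inequality (12) and convexity give

$$g\big(x,\lambda\sqrt{r^2+\eta}\big)\ge Eg(x+\lambda\sqrt\eta\,\Gamma G,\lambda r)\ge Eg(x+\sqrt\eta\,\Gamma G,\lambda r),$$

and we can average over $\lambda$ and over translations of $x$. Write $w=g^\delta_r$. Differentiating (12) for $g^\delta$ at $\eta=0$ yields

$$0\le\operatorname{tr}\big(\Gamma^\top\nabla^2g^\delta\,\Gamma\big)\le\frac wr\qquad\text{for all }\Gamma\in\mathcal A. \tag{13}$$

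Let $F^\delta(x,z)=Eg^\delta(x,\sqrt zR)$. Then $F^\delta\ge f$ and $|F^\delta-F|\le c\delta(1+\sqrt z)$.

## 6.2 Two lemmas

**Lemma 1** *The function $F^\delta$ is $C^2$ on $\mathbb R^d\times(0,\infty)$, and $F^\delta_{zz}\le0$. For all $\Gamma\in\mathcal A$ and $\beta\in\mathbb R^d$,*

$$\tfrac12\operatorname{tr}\big(\Gamma^\top\nabla^2F^\delta\,\Gamma\big)-F^\delta_z+(\Gamma\beta)\cdot\nabla F^\delta_z+\tfrac12|\beta|^2F^\delta_{zz}\le0. \tag{14}$$

**Proof.** Let $p(r)=e^{-z/(2r^2)}$ be the distribution function of $\sqrt zR$, so that $p'=zp/r^3$. Then

$$F^\delta(x,z)=\int_0^\infty g^\delta\,\frac{zp}{r^3}\,dr=g^\delta(x,0)+\int_0^\infty w\,(1-p)\,dr.$$

We may differentiate under the integral, because $w$, $\nabla w$ and $\nabla^2g^\delta$ are bounded and $p$ vanishes to all orders at $r=0$. Put $I_m=\int_0^\infty wp\,r^{-m}dr\ge0$ for $m=2,4$. The second representation gives

$$F^\delta_z=\frac{I_2}2,\qquad F^\delta_{zz}=-\frac{I_4}4,\qquad\nabla F^\delta_z=\int_0^\infty\nabla w\,\frac p{2r^2}\,dr. \tag{15}$$

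The first representation and (13) give

$$\tfrac12\operatorname{tr}\big(\Gamma^\top\nabla^2F^\delta\,\Gamma\big)\le\frac{zI_4}2. \tag{16}$$

It remains to bound the cross term. The Hessian of $g^\delta$ in $(x,r)$ is positive semidefinite. Evaluating it on the vector $(\Gamma\beta/(2r),-1)$ gives the first inequality in

$$\frac{(\Gamma\beta)\cdot\nabla w}r\le\frac{\beta^\top\Gamma^\top\nabla^2g^\delta\,\Gamma\beta}{4r^2}+w_r\le\frac{|\beta|^2w}{4r^3}+w_r. \tag{17}$$

The second follows from (13), since the largest eigenvalue of a positive semidefinite matrix is at most its trace.

Multiply (17) by $p/(2r)$ and integrate. Because $w$ is bounded and $p/r$ vanishes at both ends, integration by parts gives

$$\int_0^\infty w_r\,\frac p{2r}\,dr=\int_0^\infty w\Big(\frac p{2r^2}-\frac{zp}{2r^4}\Big)dr=\frac{I_2}2-\frac{zI_4}2.$$

Therefore

$$(\Gamma\beta)\cdot\nabla F^\delta_z\le\frac{|\beta|^2I_4}8+\frac{I_2}2-\frac{zI_4}2. \tag{18}$$

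Substitute (15), (16) and (18) into the left side of (14). All terms cancel. ∎

For the ordinary heat flow, (17) amounts to the gradient estimate of Li and Yau (1986) for the time derivative of the flow. Convexity of the initial condition replaces the dimension in their estimate by one.

The next lemma treats expected remaining variance as a state variable. This device is standard in stopping problems with an expectation constraint (Ankirchner, Klein, and Kruse 2019).

**Lemma 2** *The function $F$ is concave in $z$. Suppose that $X$ follows (2) from a deterministic date $t_0$ onward, with $X_{t_0}$ square integrable and $\mathcal F_{t_0}$-measurable. Let $\tau\ge t_0$ be a stopping time of finite mean, and let $\zeta\ge0$ be integrable and $\mathcal F_\tau$-measurable. Then*

$$EF(X_\tau,\zeta)\le EF\big(X_{t_0},\;E[a(\tau)-a(t_0)+\zeta\mid\mathcal F_{t_0}]\big). \tag{19}$$

**Proof.** Concavity follows from Lemma 1 as $\delta\to0$. For $t\ge t_0$ set

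$$Z_t=\delta+E[a(\tau)+\zeta\mid\mathcal F_t]-a(t\wedge\tau).$$

Then $Z_t\ge\delta$ and $Z_\tau=\delta+\zeta$. By martingale representation, $Z$ is continuous, and before $\tau$ it satisfies $dZ_t=-\sigma^2(t)\,dt+\beta_t\cdot dB_t$ for some process $\beta$.

By Itô's formula, the drift of $F^\delta(X_t,Z_t)$ before $\tau$ is

$$\sigma^2(t)\Big[\tfrac12\operatorname{tr}\big(\Gamma_t^\top\nabla^2F^\delta\,\Gamma_t\big)-F^\delta_z\Big]+\sigma(t)(\Gamma_t\beta_t)\cdot\nabla F^\delta_z+\tfrac12|\beta_t|^2F^\delta_{zz}.$$

If $\sigma(t)>0$, this is nonpositive by (14) with $\beta=\beta_t/\sigma(t)$. If $\sigma(t)=0$, it is nonpositive because $F^\delta_{zz}\le0$.

Let $\ell\le f$ be affine. Stopped at $\tau$, the process $F^\delta(X_t,Z_t)-\ell(X_t)$ is a nonnegative local supermartingale with integrable initial value. By Fatou's lemma, its expectation at $\tau$ is at most its expectation at $t_0$. The stopped martingale $X$ is bounded in $L^2$, so $E\ell(X_\tau)=E\ell(X_{t_0})$. Hence

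$$EF^\delta(X_\tau,\delta+\zeta)\le EF^\delta(X_{t_0},Z_{t_0}).$$

Now let $\delta\to0$, using $|F^\delta-F|\le c\delta(1+\sqrt z)$ and $|F(x,z+\delta)-F(x,z)|\le c\sqrt\delta$. ∎

## 6.3 Proof of Proposition 1

Apply Lemma 2 with $t_0=0$ and $\zeta=0$. Since $F(x,0)=f(x)$, $F$ is nondecreasing in $z$, and $a$ is concave,

$$Ef(X_\tau)\le F\big(x,Ea(\tau)\big)\le F\big(x,a(E\tau)\big).$$

This is (6).

To obtain (7) we verify (4). Let $f_\delta(y)=Ef(y+\delta G)$, and let $\psi(t,y)=Ef_\delta(y+r\sqrt{1-t}\,\Gamma^*G)$. This function is convex in $y$ and has bounded gradient. Under any control, the drift of $\psi(t,x+r\int_0^t\Gamma_s\,dB_s)$ is

$$\tfrac12r^2\operatorname{tr}\big[(\Gamma_t\Gamma_t^\top-\Gamma^*\Gamma^{*\top})\nabla^2\psi\big]\le0.$$

So no control does better than $\Gamma^*$ for the payoff $f_\delta$. Letting $\delta\to0$ gives (4).

For sharpness, put $y=\theta\cdot x$ and $\rho=\sqrt{y^2+h}$. Stop when $|\theta\cdot X_t|$ first equals $\rho$. Then $E\tau=\rho^2-y^2=h$ and $Ef(X_\tau)=(y+\rho)/2$. Integration against the density $[2(1+s^2)^{3/2}]^{-1}$ shows that $E(y+\sqrt h\,\theta\cdot u)^+=(y+\rho)/2$ as well. ∎

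## 6.4 Proof of Propositions 2 and 3

Deadline policies are policies, so $D\le V$. Subtracting $qE\tau$ from both sides of (6) gives $V\le\bar D$.

Let $t_0=0\le t_1\le t_2\le\cdots$ be the planning dates of directed cognition, held constant after the agent stops. The gross gain in (5) is at most $c\sqrt h$, so maximizers exist and have bounded duration. Each cycle has a nonnegative conditional expected net gain. Hence $E[f(X_{t_k})-qt_k]$ is nondecreasing in $k$, and it equals $S^1(x)\ge f(x)$ at $k=1$. It follows that

$$qEt_k\le Ef(X_{t_k})-f(x)\le c\sqrt{Et_k}.$$

Thus $T=\lim t_k$ has finite mean, and $X_{t_k}\to X_T$ in $L^2$. Directed cognition is therefore a policy, and $S^1\le V^1\le V$. With a dominant operation $\bar D=S^2$, which gives (8).

For Proposition 3, note that $q^*(x)$ is the supremum of $[Ef(X_\tau)-f(x)]/E\tau$ over policies with $E\tau>0$. Deadlines give the lower bound in (9). If $E\tau=h$, then (6) gives

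$$Ef(X_\tau)-f(x)\le\int_0^\infty[g(x,r)-f(x)]\,\frac h{r^3}\,e^{-h/(2r^2)}\,dr.$$

Dividing by $h$ and bounding the exponential by one gives the upper bound. ∎

## 6.5 Proof of Propositions 4 and 5

Let $M=g(0,1)\ge0$. Homogeneity gives $g(0,r)=rM$. By Proposition 2,

$$V(0;\sigma)\le\sup_h\;\sqrt{\pi/2}\;M\sqrt{a(h)}-qh=D\big(0;\sqrt{\pi/2}\,\sigma\big).$$

Replacing $\sigma$ by $\sqrt{2/\pi}\,\sigma$ gives the first inequality in (10). By concavity, $a(2h/\pi)\ge(2/\pi)a(h)$. So for every $h$,

$$D(0;\sigma)\ge M\sqrt{a(2h/\pi)}-\frac{2qh}\pi\ge\frac2\pi\Big[\sqrt{\pi/2}\;M\sqrt{a(h)}-qh\Big].$$

This gives the last inequality in (10).

When $d=1$, $\mathcal A=\{1\}$, $f(x)=x^+$ and $\sigma$ is constant, Proposition 1 gives $V(0)=\sigma^2/(16q)$, while $D(0)=\sigma^2/(8\pi q)$. Both constants are then attained. With a dominant operation, $D=S^1\le V^1\le V$. This proves Proposition 4.

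For Proposition 5, recall that a convex, positively homogeneous function is subadditive. Hence $g(x,r+s)\le g(x,r)+sM$ for $s\ge0$. If $M=0$, then $V=f$ and (11) is immediate.

Otherwise put $r_0=M/(2q)$, so that $D(0)=qr_0^2$. By the definition of $D$, we have $g(x,r)\le D(x)+qr^2$. Use this bound up to $r_0$, and the slope bound $M$ beyond $r_0$. The result is

$$g(x,r)\le D(x)+D(0)\,H(r/r_0).$$

Insert this in $V(x;\kappa q)\le\sup_h\{Eg(x,\sqrt hR)-\kappa qh\}$ and put $z=h/r_0^2$. This gives (11).

Finally, let $J(z)=EH(\sqrt zR)=\int_0^\infty H'(r)(1-e^{-z/(2r^2)})\,dr$. Using $e^{-y}\le1/(1+y)$ in the first integral below,

$$J'(z)=\int_0^1e^{-z/(2r^2)}\frac{dr}r+\int_1^\infty e^{-z/(2r^2)}\frac{dr}{r^2}\le\frac12\log\Big(1+\frac2z\Big)+1.$$

Since $J(0)=0$, for $\kappa>1$ we get

$$\varepsilon(\kappa)\le\int_0^\infty\Big[\frac12\log\Big(1+\frac2z\Big)+1-\kappa\Big]^+dz=\int_{\kappa-1}^\infty\frac{2\,dy}{e^{2y}-1}=-\log\big(1-e^{2-2\kappa}\big).$$

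This proves Proposition 5. ∎

## 6.6 Proof of Proposition 6

Let $h=E\tau$. The case $h=0$ is trivial, so suppose that $h>0$. Consider the constant variance problem with menu $\{\Gamma:\Gamma\Gamma^\top\preceq A(h)/h\}$. The operation $\bar\Gamma=(A(h)/h)^{1/2}$ is dominant, so in this problem $F(x,z)=Ef(x+\sqrt z\,\bar\Gamma u)$.

Because $C$ is decreasing, $C(t)^{1/2}$ belongs to this menu for $t\ge h$. Jensen's inequality, followed by Lemma 2 with $t_0=h$, gives

$$Ef(X_\tau)\le Ef(X_{\tau\vee h})\le EF\big(X_h,E[(\tau-h)^+\mid\mathcal F_h]\big)\le EF\big(X_h,m(X_h)\big).$$

Here $m(X_h)=E[(\tau-h)^+\mid X_h]$, and the last step uses the concavity of $F$ in $z$.

The vector $X_h$ has the same law as $x+\bar\Gamma B_h$. Apply Lemma 2 again, now with $t_0=0$, the constant operation $\bar\Gamma$, the stopping time $h$, and $\zeta=m(x+\bar\Gamma B_h)$. The last expectation above is then at most

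$$F\big(x,h+E(\tau-h)^+\big)\le F(x,2h)=Ef\big(x+\sqrt2\,A(h)^{1/2}u\big).$$

For the second claim we use Gaussian smoothing as a potential, as in Abernethy *et al.* (2014). Let $x=0$ and $M(s)=Ef(A(s)^{1/2}G)$. Fix $s>0$ and set

$$K(t)=\int_0^\infty e^{-v/s}\,C(t+v)\,dv.$$

Then $K'+C=K/s$ almost everywhere. Moreover, $K(t)\preceq K(0)\preceq A(s)$, because $K(0)$ is the mean of the concave function $A$ at an exponential time with mean $s$.

Let $\xi_t=K(t)^{1/2}G$ and $\psi(t,y)=Ef_\delta(y+\xi_t)\ge f(y)$, with $f_\delta$ as in section 6.3. At $X_t=y$, the drift of $\psi(t,X_t)$ is

$$\frac{\operatorname{tr}(K\nabla^2\psi)}{2s}=\frac{E[\xi_t\cdot\nabla f_\delta(y+\xi_t)]}{2s}\le\frac{Ef(\xi_t)}{2s}\le\frac{M(s)}{2s}.$$

The equality is Gaussian integration by parts. The first inequality holds because subadditivity implies $\xi\cdot\nabla f_\delta\le f(\xi)$ everywhere. The second follows from $K(t)\preceq A(s)$ and convexity.

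Since $\nabla\psi$ is bounded and $\psi(0,0)\le M(s)+c\delta$, optional stopping and $\delta\to0$ give

$$Ef(X_\tau)\le M(s)+\frac{M(s)}{2s}\,E\tau.$$

If $M\equiv0$, then $V(0)=0$. Otherwise, concavity of $A$ bounds $M(s)$ below by a positive multiple of $\sqrt s$ near zero, while $M(s)\le c\sqrt s$ for all $s$. By continuity, $M(s)=2qs$ for some $s>0$. For that $s$,

$$V(0)\le M(s)=2\big(M(s)-qs\big)\le2S^1(0).$$

The proof of $S^1\le V^1$ in section 6.4 applies without change. ∎

## 6.7 Proof of Proposition 7

Take a complete binary tree of depth $n$. Each internal node $v$ carries an attribute $y_v$, initially estimated at zero. Each leaf is a good. Its value is the sum along its path of $y_v$ at left turns and $-y_v$ at right turns. Let $W(y)$ be the value of the best good, and let $f=\max(1/q,W)$. The menu is $\{e_ve_v^\top\}$, so the agent thinks about one attribute at a time.

Consider the following policy. Start at the root, think about the current node until $|y_v|=1/(2q)$, and move to the favored child. Each level adds $1/(2q)$ to the value of the final good and takes expected time $1/(4q^2)$. Hence $V(0)\ge n/(4q)$.

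Now fix deterministic durations $h_v$ with sum $h$. The attributes are then independent and centered, with variances $h_v$. Let $W_v$ be the best path sum below $v$, with $W_v=0$ at leaves. If $v$ has children $v'$ and $v''$, then $W_v=\max(W_{v'}+y_v,\;W_{v''}-y_v)$. By independence,

$$EW_v^2\le E(W_{v'}+y_v)^2+E(W_{v''}-y_v)^2=EW_{v'}^2+EW_{v''}^2+2h_v.$$

Thus $EW^2\le2h$. Since $(W-1/q)^+\le qW^2/4$, the gross gain from the plan is at most $qh/2$. Directed cognition therefore stops at once, and $V^1(0)=1/q$.

Multiplying the news by $R$ replaces $W$ by $RW$. Since $P(R>r)\le1/(2r^2)$, we have $E[(RW-1/q)^+\mid W]\le qW^2/2$. The gross gain is then at most $qh$, so the plan is still not profitable. ∎
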